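# A SHORT PROOF OF STRONG CONVERGENCE TO THE MINIMUM NORM COMMON SOLUTION OF A MONOTONE INCLUSION AND A FIXED POINT PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yao, Liou and Yao introduced an implicit and an explicit algorithm for finding, in a Hilbert space, a fixed point of a nonexpansive mapping which is also a zero of the sum of an inverse strongly monotone mapping and a maximal monotone operator. They showed that, if such points exist and the parameters are suitably controlled, both algorithms converge strongly to the one of least norm. We derive both theorems from a single estimate that holds for an arbitrary sequence of points. No preliminary proof of boundedness or asymptotic regularity is needed, and neither is the lemma of Suzuki or that of Maingé. The same proof weakens the conditions on the parameters of the explicit algorithm.

*2020 Mathematics Subject Classification.* 47H05, 47H09, 47J25.

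*Key words and phrases.* Minimum norm solution, monotone inclusion, nonexpansive mapping, resolvent, strong convergence.

## 1. Introduction

When a problem has many solutions, one often asks for the solution nearest to the origin. We consider this question under the following assumption, which is in force throughout Sections 1–3.

**(H)** $C$ is a closed convex subset of a real Hilbert space $H$, the mapping $A:C\to H$ is $\alpha$-inverse strongly monotone, $B$ is a maximal monotone operator on $H$ with domain contained in $C$, the mapping $S:C\to C$ is nonexpansive, and
$$\Omega:=F(S)\cap(A+B)^{-1}0\neq\emptyset .$$

Takahashi, Takahashi and Toyoda [9] approximated points of $\Omega$ by a Halpern-type iteration anchored at a point of $C$. To select the point of least norm one would like to anchor at the origin, which need not lie in $C$. Yao, Liou and Yao [12] overcame this by moving the anchoring step inside the resolvent $J^B_\lambda=(I+\lambda B)^{-1}$. Their main results are as follows.

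**Theorem 1.1** ([12, Theorems 3.1 and 3.2]). *Assume* (H).

(a) *For fixed $\lambda\in(0,2\alpha)$, the net defined by*
$$x_t=SJ^B_\lambda\big((1-t)x_t-\lambda Ax_t\big),\qquad 0<t<1-\tfrac{\lambda}{2\alpha},\tag{1.1}$$
*converges strongly, as $t\to0+$, to the minimum norm element $P_\Omega(0)$ of $\Omega$.*

(b) *Let $x_0\in C$ and*
$$x_{n+1}=\beta_nx_n+(1-\beta_n)SJ^B_{\lambda_n}\big((1-\alpha_n)x_n-\lambda_nAx_n\big),\qquad n\ge0,\tag{1.2}$$
*where $\alpha_n,\beta_n\in(0,1)$ and*

- (i) *$\alpha_n\to0$ and $\sum_n\alpha_n=\infty$;*
- (ii) *$0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;*
- (iii) *$a(1-\alpha_n)\le\lambda_n\le b(1-\alpha_n)$ for some $[a,b]\subset(0,2\alpha)$, and $\lambda_{n+1}-\lambda_n\to0$.*

*Then $\{x_n\}$ converges strongly to $P_\Omega(0)$.*

**Remark 1.2.** In [12] the two parts have separate proofs. The proof of (b) first bounds the iterates, and then obtains $x_{n+1}-x_n\to0$ from the resolvent identity and Suzuki's lemma [7]. It goes on to show that $\{Ax_n\}$ converges, that the residuals vanish, and that weak cluster points lie in $\Omega$. The variational characterization of $P_\Omega(0)$ and Xu's lemma [10] finish the argument. Boţ and Meier [2] also proceed through boundedness and asymptotic regularity for a related minimum norm algorithm.

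**Remark 1.3.** Shorter arguments are known for related Halpern-type schemes. Maingé's lemma [4] replaces the estimate of $x_{n+1}-x_n$ by a case distinction on the behavior of the distance to the expected limit; see Aoyama, Kimura and Kohsaka [1] and Saejung and Yotkaew [6]. This approach already dispenses with conditions on consecutive step sizes for a proximal point method [1, Theorem 5.2]. Another device, the closest to ours, keeps the residual divided by $\alpha_n$ inside the error term of Xu's lemma. We recall it from work on split fixed point problems, such as [11], and have not traced its origin. In their usual form, both arguments first bound the iterates and then control an inner product through the variational characterization of the projection.

Our aim is a proof of Theorem 1.1 that dispenses with these steps as well. We write the error of one iteration as a difference of squared norms, $\|\tilde x\|^2-\|y_n\|^2$, where $\tilde x$ is a solution of least norm and $y_n$ is the output of the resolvent. If the desired estimate failed infinitely often, the corresponding $y_n$ would be approximate solutions in a ball of radius less than $\|\tilde x\|$ about the origin. They would therefore be bounded, and a weak cluster point would contradict the minimality of $\|\tilde x\|$. This reasoning never uses how $x_n$ was generated, so it serves for (1.1) and (1.2) alike.

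## 2. Preliminaries

The set of fixed points of $S$ is written $F(S)$. The assumptions on $S$ and $A$ mean that $\alpha>0$ and, for $x,x'\in C$,
$$\|Sx-Sx'\|\le\|x-x'\|,\qquad \langle Ax-Ax',x-x'\rangle\ge\alpha\|Ax-Ax'\|^2 .$$
Monotonicity of $B$ means that $\langle v-v',y-y'\rangle\ge0$ whenever $v\in By$ and $v'\in By'$. By Minty's theorem [5], for each $\lambda>0$ the resolvent $J^B_\lambda$ is a single-valued nonexpansive mapping of all of $H$ into the domain of $B$, hence into $C$. By its definition,
$$y=J^B_\lambda(z-\lambda Ax)\quad\Longleftrightarrow\quad \frac{z-y}{\lambda}\in Ax+By.\tag{2.1}$$
Apart from this, the proof of Theorem 1.1 uses only Banach's contraction principle and the basic properties of weak convergence, which we denote by $\rightharpoonup$.

The first two lemmas are standard in substance, and we prove them in full. The first is a familiar estimate for forward–backward steps (compare [8]). The second combines Browder's demiclosedness principle [3] with its counterpart for $A+B$ (compare [2, Proposition 1]).

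**Lemma 2.1.** *If $x,x',y,y'\in C$, $u\in Ax+By$ and $u'\in Ax'+By'$, then*
$$4\alpha\langle u-u',y-y'\rangle\ge-\|(x-y)-(x'-y')\|^2 .$$

*Proof.* Put $g=Ax-Ax'$ and $d=(x-y)-(x'-y')$. By the assumptions on $B$ and $A$,
$$\langle u-u',y-y'\rangle\ge\langle g,y-y'\rangle=\langle g,x-x'\rangle-\langle g,d\rangle\ge\alpha\|g\|^2-\langle g,d\rangle\ge-\frac{\|d\|^2}{4\alpha}.\qquad\square$$

**Lemma 2.2.** *Let $x_n,y_n\in C$ and $u_n\in Ax_n+By_n$. Suppose that $\{y_n\}$ is bounded and that*
$$u_n\to0,\qquad x_n-y_n\to0,\qquad y_n-Sy_n\to0 .$$
*Then there is $w\in\Omega$ with $\|w\|\le\limsup_n\|y_n\|$.*

*Proof.* Pass to a subsequence with $y_n\rightharpoonup w$. Then $w\in C$, the bound on $\|w\|$ holds, and $Sy_n\rightharpoonup w$. Since
$$0\le\|y_n-w\|^2-\|Sy_n-Sw\|^2=\big\langle (y_n-Sy_n)-(w-Sw),\,(y_n-w)+(Sy_n-Sw)\big\rangle\to-\|w-Sw\|^2,$$
we have $Sw=w$.

Put $v=J^B_\alpha(w-\alpha Aw)$, so that $(w-v)/\alpha\in Aw+Bv$ by (2.1). Lemma 2.1 gives
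$$4\langle \alpha u_n-(w-v),\,y_n-v\rangle\ge-\|(x_n-y_n)-(w-v)\|^2 .$$
In the limit, $-4\|w-v\|^2\ge-\|w-v\|^2$. Hence $v=w$ and $0\in Aw+Bw$. $\square$

Applying Lemma 2.2 to a norm-minimizing sequence $x_n=y_n$ in $\Omega$, with $u_n=0$, shows that $\Omega$ has an element of least norm. We fix such an element $\tilde x$. Its uniqueness will follow from the proof of Theorem 3.1.

The next lemma is the estimate behind both theorems.

**Lemma 2.3.** *Let $\alpha_n\in(0,1)$, $\beta_n\in(0,1]$ and $\lambda_n>0$ satisfy*
$$\alpha_n/\beta_n\to0,\qquad 0<\liminf_n\lambda_n\le\limsup_n\lambda_n<2\alpha.\tag{2.2}$$
*Let $\{x_n\}$ be any sequence in $C$, and put $y_n=J^B_{\lambda_n}\big((1-\alpha_n)x_n-\lambda_nAx_n\big)$. Then, for every $\varepsilon>0$ and all sufficiently large $n$,*
$$\|Sy_n-\tilde x\|^2-\beta_n\|x_n-Sy_n\|^2\le(1-\alpha_n)\|x_n-\tilde x\|^2+\alpha_n\varepsilon.\tag{2.3}$$

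*Proof.* By (2.1),
$$u_n:=\frac{(1-\alpha_n)(x_n-y_n)-\alpha_ny_n}{\lambda_n}\in Ax_n+By_n,$$
while $0\in A\tilde x+B\tilde x$. Apply Lemma 2.1, and then use the identity $2\langle z-y_n,y_n-\tilde x\rangle=\|z-\tilde x\|^2-\|z-y_n\|^2-\|y_n-\tilde x\|^2$ with $z=x_n$ and with $z=0$:
$$\begin{aligned}-\frac{\lambda_n}{2\alpha}\|x_n-y_n\|^2&\le2\lambda_n\langle u_n,y_n-\tilde x\rangle\\&=(1-\alpha_n)\big(\|x_n-\tilde x\|^2-\|x_n-y_n\|^2\big)+\alpha_n\big(\|\tilde x\|^2-\|y_n\|^2\big)-\|y_n-\tilde x\|^2 .\end{aligned}$$
Put $\kappa_n=1-\alpha_n-\frac{\lambda_n}{2\alpha}$. Since $\|Sy_n-\tilde x\|\le\|y_n-\tilde x\|$, we obtain
$$\|Sy_n-\tilde x\|^2\le(1-\alpha_n)\|x_n-\tilde x\|^2+\alpha_n\big(\|\tilde x\|^2-\|y_n\|^2\big)-\kappa_n\|x_n-y_n\|^2 .$$
Therefore every $n$ for which (2.3) fails satisfies
$$\|y_n\|^2+\frac{\kappa_n}{\alpha_n}\|x_n-y_n\|^2+\frac{\beta_n}{\alpha_n}\|x_n-Sy_n\|^2<\|\tilde x\|^2-\varepsilon.\tag{2.4}$$

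By (2.2), $\alpha_n\to0$ and $\liminf_n\kappa_n>0$, and both weights in (2.4) tend to $+\infty$. Suppose that (2.4) holds for infinitely many $n$, and discard the finitely many with $\kappa_n\le0$. Along the remaining indices,
$$\|y_n\|^2<\|\tilde x\|^2-\varepsilon,\qquad x_n-y_n\to0,\qquad x_n-Sy_n\to0 .$$
Hence also $y_n-Sy_n\to0$ and, since $\liminf_n\lambda_n>0$, $u_n\to0$. Lemma 2.2 now yields $w\in\Omega$ with $\|w\|^2\le\|\tilde x\|^2-\varepsilon$, contrary to the choice of $\tilde x$. $\square$

## 3. Main results

We begin with the implicit algorithm.

**Theorem 3.1.** *Assume* (H) *and let $\lambda\in(0,2\alpha)$. For each $t\in(0,1-\frac{\lambda}{2\alpha})$, equation* (1.1) *has exactly one solution $x_t\in C$. As $t\to0+$, the net $\{x_t\}$ converges strongly to $P_\Omega(0)$, the unique element of least norm in $\Omega$.*

*Proof.* For $x,x'\in C$,
$$\|(1-t)(x-x')-\lambda(Ax-Ax')\|^2\le(1-t)^2\|x-x'\|^2-\lambda\big(2\alpha(1-t)-\lambda\big)\|Ax-Ax'\|^2 .$$
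As $2\alpha(1-t)>\lambda$, the mapping $SJ^B_\lambda((1-t)I-\lambda A)$ is a $(1-t)$-contraction of $C$ into itself. Thus $x_t$ exists and is unique.

Let $t_n\to0+$ and $\varepsilon>0$. Apply Lemma 2.3 with $x_n=x_{t_n}$, $\alpha_n=t_n$, $\beta_n=1$ and $\lambda_n=\lambda$. Here $Sy_n=x_n$, so (2.3) reduces to $\|x_{t_n}-\tilde x\|^2\le\varepsilon$ for all large $n$. Hence $x_t\to\tilde x$. Since $\tilde x$ was an arbitrary element of least norm in $\Omega$, there is only one such element, and $\tilde x=P_\Omega(0)$. $\square$

**Theorem 3.2.** *Assume* (H). *Let $\alpha_n,\beta_n\in(0,1)$ and $\lambda_n>0$ satisfy*
$$\frac{\alpha_n}{\beta_n}\to0,\qquad\sum_n(1-\beta_n)\alpha_n=\infty,\qquad0<\liminf_n\lambda_n\le\limsup_n\lambda_n<2\alpha.\tag{3.1}$$
*Then, for every $x_0\in C$, the sequence* (1.2) *converges strongly to $P_\Omega(0)$.*

*Proof.* With $y_n$ as in Lemma 2.3, we have $x_{n+1}=\beta_nx_n+(1-\beta_n)Sy_n$. Put $s_n=\|x_n-\tilde x\|^2$ and $\gamma_n=(1-\beta_n)\alpha_n$, and let $\varepsilon>0$. Expanding the square and using (2.3), we find $N$ such that, for $n\ge N$,
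$$s_{n+1}=\beta_ns_n+(1-\beta_n)\big(\|Sy_n-\tilde x\|^2-\beta_n\|x_n-Sy_n\|^2\big)\le(1-\gamma_n)s_n+\gamma_n\varepsilon .$$
Consequently
$$s_{n+1}-\varepsilon\le(s_N-\varepsilon)\prod_{k=N}^{n}(1-\gamma_k),$$
and the product tends to $0$ because $\sum_k\gamma_k=\infty$. Thus $\limsup_ns_n\le\varepsilon$ for every $\varepsilon>0$, that is, $x_n\to\tilde x$. $\square$

**Remark 3.3.** Theorem 1.1 is now proved in full. Part (a) is Theorem 3.1. In part (b), conditions (i) and (ii) give the first two requirements of (3.1), while (i) and (iii) give $a\le\liminf_n\lambda_n\le\limsup_n\lambda_n\le b$.

The hypothesis $\lambda_{n+1}-\lambda_n\to0$ is not needed, and $\beta_n$ may tend to $0$. For example, (3.1) allows $\alpha_n=1/(n+2)$ and $\beta_n=1/\sqrt{n+2}$, with $\lambda_n$ alternating between $\alpha/2$ and $\alpha$.

The choice $S=I$ gives the following statement, which contains [12, Corollaries 3.4 and 3.5].

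**Corollary 3.4.** *Assume* (H) *with $S=I$. Then the net* (1.1)*, for $\lambda\in(0,2\alpha)$, and the sequence* (1.2)*, for parameters as in Theorem 3.2, converge strongly to the element of least norm in $(A+B)^{-1}0$.*

## 4. Applications

The results of [12] on equilibrium problems carry over with the weaker conditions. Let $C\subset H$ be nonempty, closed and convex. Suppose that $G:C\times C\to\mathbb R$ satisfies, for all $x,y,z\in C$:

- (E1) $G(x,x)=0$;
- (E2) $G(x,y)+G(y,x)\le0$;
- (E3) $\limsup_{t\downarrow0}G(tz+(1-t)x,y)\le G(x,y)$;
- (E4) $G(x,\cdot)$ is convex and lower semicontinuous.

Write $EP(G)=\{x\in C:G(x,y)\ge0\text{ for all }y\in C\}$. We use the following known fact.

**Lemma 4.1** ([9]). *Under* (E1)–(E4)*, put*
$$A_Gx=\{v\in H:G(x,y)\ge\langle y-x,v\rangle\text{ for all }y\in C\}$$
*for $x\in C$, and $A_Gx=\emptyset$ otherwise. Then $A_G$ is maximal monotone and $A_G^{-1}0=EP(G)$. For $r>0$ and $x\in H$, the point $T_rx:=(I+rA_G)^{-1}x$ is the unique $z\in C$ such that $G(z,y)+\frac1r\langle y-z,z-x\rangle\ge0$ for all $y\in C$.*

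**Theorem 4.2.** *Let $G$ satisfy* (E1)–(E4)*, and let $S:C\to C$ be nonexpansive with $F(S)\cap EP(G)\ne\emptyset$. Each of the following converges strongly to the element of least norm in $F(S)\cap EP(G)$:*

(a) *for fixed $r>0$, the net $x_t=ST_r((1-t)x_t)$, $t\in(0,1)$, as $t\to0+$;*

(b) *for $x_0\in C$, the sequence $x_{n+1}=\beta_nx_n+(1-\beta_n)ST_{\lambda_n}((1-\alpha_n)x_n)$, provided that $\alpha_n,\beta_n\in(0,1)$, $\alpha_n/\beta_n\to0$, $\sum_n(1-\beta_n)\alpha_n=\infty$ and $0<\inf_n\lambda_n\le\sup_n\lambda_n<\infty$.*

*Proof.* The net is defined for every $t\in(0,1)$, since $x\mapsto ST_r((1-t)x)$ is a contraction of $C$. The mapping $A=0$ is $\alpha$-inverse strongly monotone for every $\alpha>0$. Take $B=A_G$, and apply Theorem 3.1 with $2\alpha>r$ and Theorem 3.2 with $2\alpha>\sup_n\lambda_n$. $\square$
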